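# THE SIZE OF AN OBLIVIOUS DERANDOMIZATION OF HYPERPLANE ROUNDING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a weighted graph with a unit vector at each vertex, Mahajan and Ramesh deterministically find a hyperplane whose cut is almost as heavy as the expected cut of a random hyperplane. We ask how long a list of hyperplanes, fixed before the input is seen, must be if its best member is always to fall short of the expectation by at most an $\epsilon$ fraction of the total weight. For $n$ vertices in $d$ dimensions, with $\sqrt n\le d\le n$, we show that the answer is $(d/\epsilon)\min\{1/\epsilon,\sqrt n\}$, up to factors polylogarithmic in $n/\epsilon$. For $d=n$ and $\epsilon\le n^{-1/2}$ this is $n^{3/2}/\epsilon$.

The lower bound holds on unweighted matchings with suitably placed vectors. For $\epsilon\le n^{-18}$ it also holds when the vectors must form an optimal solution of the Max-Cut relaxation. The upper bound is nonconstructive and extends to rounding by any number of centers.

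**Key words.** derandomization, semidefinite programming, hyperplane rounding, hitting set, lower bound

**AMS subject classifications.** 68Q17, 68W25

## 1. Introduction.

The Max-Cut algorithm of Goemans and Williamson [10] places the $n$ vertices of a graph on the unit sphere of $\mathbb R^n$ and splits them by a random hyperplane. The coloring algorithm of Karger, Motwani, and Sudan [12] uses several random centers instead. Mahajan and Ramesh [15] removed the randomness from both by the method of conditional probabilities. Their procedure matches the expectation of the random rounding up to an inverse polynomial error. It is slow, because every coordinate of the answer is chosen by numerical integrations that depend on the input. Other derandomizations were given in [8, 19, 9].

The simplest possible derandomization does not consult the input when it chooses hyperplanes. It tries each member of a fixed list and keeps the best cut. Such *oblivious* derandomizations were constructed by Karnin, Rabani, and Shpilka [13] and by Diakonikolas, Kane, and Nelson [7]. We study how short the list can be.

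Let the total edge weight be 1, let the permitted loss be $\epsilon$, and let the vectors lie in $\mathbb R^d$. For a single input, $O(1/\epsilon)$ random hyperplanes suffice with constant probability. Two standard arguments give a list that serves all inputs.

The first makes the list separate every pair of unit vectors with nearly the right frequency, so that even its *average* cut is good. Such a list is called a uniform tessellation [17], and $O(d/\epsilon^2)$ random hyperplanes form one [14, 16]. Bilyk and Lacey [2] showed that, for fixed $d\ge3$, every uniform tessellation has $\Omega(\epsilon^{-2+2/d})$ members. This is the closest earlier lower bound that we know. It does not apply to the *best* cut of a list on $n$-vertex graphs.

The second argument counts the $O(n^2)$ real parameters of an input and applies the $\epsilon$-net theorem [3]. It gives about $n^2/\epsilon$ hyperplanes.

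**Our contribution.** We show that for small $\epsilon$ neither argument gives the right answer. If $\sqrt n\le d\le n$ and $\epsilon\le n^{-1/2}$, the shortest list has $d\sqrt n/\epsilon$ members, up to factors polylogarithmic in $n/\epsilon$. For larger $\epsilon$, up to $1/2$, it has $d/\epsilon^2$ members, with the same proviso. The range of $d$ includes the case $d=n$ of [15] and the dimension $\sqrt{2n}$, in which the relaxation always has an optimal solution [1]. In the setting of [15], obliviousness therefore costs a factor of about $n^{3/2}$ over random repetition.

The lower bound applies to every list, however structured. It concerns the task of matching the expectation. We do not claim it for the weaker task of reaching .878 times the maximum cut.

Two of our ingredients have precedents. The upper bound replaces a weighted sum by a small sample of its terms. This is Maurey's method, used as in the margin bounds of Schapire et al. [18]. The lower bound perturbs a Gaussian vector by a data-dependent polynomial of Gaussians. Daniely [6] and Bubeck et al. [5] use such perturbations to make neural networks memorize well-dispersed data. Here the data are arbitrary, and the mean of the resulting function must be controlled as well.

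Section 2 states the results. Section 3 reduces the lower bound to a construction, which sections 4–7 carry out. Section 8 treats optimal solutions, and section 9 proves the upper bound.

## 2. Oblivious rounding.

An *instance* is a graph on at most $n$ vertices, with nonnegative edge weights of sum 1 and a unit vector of $\mathbb R^d$ at each vertex. The edges of an unweighted graph get equal weights. A normal $h\in\mathbb R^d$ separates the vertex vectors $v$ with $h\cdot v\ge0$ from the others. Let $\mathrm{cut}(h)$ be the weight of this cut, and let $\mathcal E$ be its expectation for a standard Gaussian $h$.

A finite list $H\subset\mathbb R^d$ *serves* the instance if $\max_{h\in H}\mathrm{cut}(h)\ge\mathcal E-\epsilon$. Let $N(n,d,\epsilon)$ be the least size of a list that serves every instance. The letters $c,C$ denote positive absolute constants.

**THEOREM 2.1.** *For $2\le d\le n\le d^2$ and $0<\epsilon\le1/2$,*
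$$\frac{c}{\ln^{54}n}\cdot\frac d\epsilon\min\Big\{\frac1\epsilon,\sqrt n\Big\}\ \le\ N(n,d,\epsilon)\ \le\ C\,\frac d\epsilon\min\Big\{\frac1\epsilon,\ \sqrt n\,\ln^{3/2}\frac n\epsilon\Big\}.$$

We have not tried to optimize the exponent 54.

**THEOREM 2.2.** *Let $n$ be sufficiently large, $d\le n\le d^2$, and $0<\epsilon\le n^{-18}$. Suppose $H$ serves every instance whose graph is an unweighted disjoint union of copies of $K_6$ and whose vectors are an optimal solution of the Goemans–Williamson relaxation. Then $|H|\ge c\,d\sqrt n/(\epsilon\ln^{54}n)$.*

For rounding by $r$ centers, $h$ is a tuple $(t_1,\dots,t_r)$ of vectors. A vertex $v$ gets the least color $i$ that maximizes $t_i\cdot v$, and $\mathrm{cut}(h)$ is the weight of the edges with differently colored ends. The expectation $\mathcal E$ is taken over independent standard Gaussian centers. The case $r=2$ is hyperplane rounding with normal $t_1-t_2$.

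**THEOREM 2.3.** *For $r\ge2$, $2\le d\le n$, and $0<\epsilon\le1/2$, some list of $O\big((d\sqrt n+n)\,\epsilon^{-1}\ln^{3/2}(nr/\epsilon)\big)$ tuples serves every instance.*

Besides the inequalities of Hoeffding and Bernstein, we use three classical facts.

*Fact 1* (hypercontractivity [11]). A polynomial $f$ of degree $k$ in independent standard Gaussians satisfies $\|f\|_q\le q^{k/2}\|f\|_2$ for $q\ge2$.

*Fact 2* (A. A. Markov; see [4]). A polynomial $f$ of degree at most $J$ satisfies $\max_{[0,1]}|f'|\le2J^2\max_{[0,1]}|f|$.

*Fact 3* ([3]). Suppose a semialgebraic family of sets induces at most $\Pi$ subsets on any $2N$ points, and $pN\ge8$. The probability that $N$ independent samples miss some member of measure greater than $p$ is at most $2\Pi\,2^{-pN/2}$.

## 3. The lower bound scheme.

All our vertex vectors will lie close to $a$ or $-a$, for one unit vector $a$. Only the normals in a slab around $a^\perp$ then matter. We choose the slab thin enough to hold at most about $dn$ members of the list, and we defeat those members.

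**Notation.** Put $\Lambda=\ln n$. For $y,z\in\mathbb R^D$, let $\chi_z(y)$ be 1 if $|y\cdot z|>1$ and 0 otherwise. Let $G(y)=\min\{1,|y|^2\}$. The symbol $o(\cdot)$ refers to $n\to\infty$, uniformly in all other parameters.

**THEOREM 3.1.** *Let $n$ be sufficiently large, $\sqrt n/2\le D\le n$, $D\le M\le Dn/\Lambda^{60}$, and $0<\theta\le1$. Let $Y$ be a spherically symmetric random vector in $\mathbb R^D$ with*
$$\Pr(|Y|\ge1)\ge\theta/10,\qquad \Pr(|Y|\ge x)\le2\theta/x\quad\text{for all }x>0.\tag{1}$$
*Let $\mathcal Y\subset\mathbb R^D$ be finite, with $\sum_{y\in\mathcal Y}G(y)\le8M$. Then there is a function $R=\sum_{j=1}^ks_j\chi_{z_j}$, with $k\le n/6$ and $s_j=\pm1$, such that*

(a) *$R(y)\le0$ for all $y\in\mathcal Y$;*

(b) *$\mathbf E R(Y)\ge c\,\theta n\sqrt{D/M}\,/\Lambda^{24}$;*

(c) *each $z_j$ is* clean*: $|z_j|\le n^2$, and $\big||y\cdot z_j|-1\big|\ge n^{-8}$ for all $y\in\mathcal Y$.*

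Integrating the tail bound in (1) gives $\mathbf EG(Y)\le4\theta$.

### 3.1. From Theorem 3.1 to the lower bound of Theorem 2.1.

Let $H$ serve every instance, and let $N=|H|$. We may assume that its members are unit vectors.

We have $N\ge d$. Otherwise some unit vector $v$ is orthogonal to all of $H$, and the edge $(v,-v)$ is never cut. We also have $N\ge1/\epsilon$, because a great circle contains an open arc of length $\pi/N$ that no member of $H$ splits. The latter bound settles bounded $n$, so let $n$ be large.

Put $D=d-1$, $M=\min\{N,Dn/\Lambda^{60}\}$, $\theta=M/N$, and $\eta=\theta/\sqrt D$. For a unit vector $a$, let $h_\perp$ be the projection of $h$ on $a^\perp\cong\mathbb R^D$, and set
$$Y(h)=\eta\,h_\perp/(h\cdot a).$$
For Gaussian $h$ this vector is spherically symmetric. It satisfies (1), since
$$\Pr(|Y|\ge x)\le\eta\,\mathbf E|h_\perp|/x\le\theta/x,$$
$$\Pr(|Y|\ge1)\ge\Pr(|h_\perp|\ge\sqrt D/2)\,\Pr(|h\cdot a|\le\theta/2)\ge\theta/10.$$

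For fixed $h$ and uniformly random $a$, the length $|Y(h)|$ has this same distribution. So with probability at least $1/2$ we have $\sum_{h\in H}G(Y(h))\le8\theta N=8M$ and $h\cdot a\ne0$ for all $h\in H$. Fix such an $a$, and apply Theorem 3.1 to $\mathcal Y=Y(H)$.

Form a matching with $k$ edges. The ends of edge $j$ point in the directions $a+\eta z_j$ and $s_j(a-\eta z_j)$. Observe that
$$h\cdot(a\pm\eta z_j)=(h\cdot a)\,(1\pm Y(h)\cdot z_j).$$
These products are nonzero for almost all $h$, and by (c) for all $h\in H$. For such $h$, the indicator that edge $j$ is cut equals $\chi_{z_j}(Y(h))$ if $s_j=1$, and $1-\chi_{z_j}(Y(h))$ if $s_j=-1$. Thus $k\cdot\mathrm{cut}(h)$ is a constant plus $R(Y(h))$. By (a) and (b),
$$\epsilon\ \ge\ \mathcal E-\max_H\mathrm{cut}\ \ge\ \frac{c\sqrt{DM}}{N\Lambda^{24}}\ =\ c\min\Big\{\frac{\sqrt{D/N}}{\Lambda^{24}},\ \frac{D\sqrt n}{N\Lambda^{54}}\Big\}.$$
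Solving for $N$ gives the lower bound. ∎

### 3.2. Plan of the proof of Theorem 3.1.

**Step 1.** We find a nonnegative polynomial that has small mean and is large at prescribed points. The exceptions lie in directions that are cheap to handle separately.

**Step 2.** We subtract a damped multiple of this polynomial from a positive radial function, and write the difference approximately as a signed average of the functions $\chi_z$.

**Step 3.** We sample about $n/7$ terms from this average.

**Step 4.** We subtract a few more terms to remove the remaining positive values on $\mathcal Y$.

Cleanness will follow from a simple observation. At most $32Mn^4\le n^6$ points of $\mathcal Y$ have length at least $1/(2n^2)$. All other points have $|y\cdot z|\le1/2$ whenever $|z|\le n^2$. Suppose a random vector $z$ satisfies
$$\Pr\big(\big||y\cdot z|-1\big|<n^{-8}\big)=O(n^{-8})\quad\text{for every }y.\tag{2}$$
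Then the probability that $|z|\le n^2$ but $z$ is not clean is $O(n^{-2})$.

## 4. Step 1: Finding the polynomial.

**LEMMA 4.1.** *Let $y_1,\dots,y_m\in\mathbb R^D$ be unit vectors, and let $\lambda>0$. There are a symmetric matrix $0\preceq X\preceq I$, a homogeneous polynomial $P\ge0$ of degree 6, and a random pair $(\sigma,\xi)\in\{\pm1\}\times\mathbb R^D$ such that*

(a) *$\operatorname{tr}(I-X)\le2m/\lambda$;*

(b) *$P(y_l)\ge1/4$ whenever $y_l\cdot Xy_l\ge1/2$, and the mean of $P$ on the unit sphere is at most $15m/D^3$;*

(c) *for all $u\in\mathbb R^D$ and $q\ge2$,*
$$\mathbf E\,\sigma(u\cdot\xi)^6=720P(u)/\sqrt\lambda,\qquad \|u\cdot\xi\|_q\le6q^{5/2}|u|.$$

*Proof.* Let $\xi_1,\dots,\xi_5$ be independent standard Gaussian vectors. For $p\in[0,1]^m$ and $0\preceq X\preceq I$, define
$$P(u)=\sum_lp_l\,(u\cdot y_l)^4(u\cdot Xy_l)^2,\qquad Q=\sum_lp_l\Big(\prod_{i=1}^4\xi_i\cdot y_l\Big)y_ly_l^T,$$
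$$\Phi(p,X)=\mathbf E\operatorname{tr}(QXQX)=\sum_{l,l'}p_lp_{l'}(y_l\cdot y_{l'})^4(y_l\cdot Xy_{l'})^2\ \ge\ 0.$$
Choose $(p,X)$ in this compact domain to maximize
$$2\sum_lp_l-\Phi(p,X)-\lambda\operatorname{tr}(I-X).$$
The objective vanishes at $(0,I)$, so its maximum is nonnegative. This gives (a).

The derivative of the objective in $p_l$ is $2-2P(y_l)$. Hence either $P(y_l)\ge1$, or $p_l=1$ and so $P(y_l)\ge(y_l\cdot Xy_l)^2$. By Hölder's inequality, each term of $P$ has mean at most the sixth moment of a coordinate on the sphere, which is at most $15/D^3$. This gives (b).

Next let $v$ be a unit vector and $x=Xv$. Since $xx^T\preceq X^2\preceq X$, the matrix $X-txx^T$ is in the domain for $0\le t\le1$. The derivative of the objective at $t=0$ is therefore nonpositive:
$$2x^T\mathbf E[QXQ]\,x\le\lambda|x|^2\le\lambda.$$
Using $X^2\preceq X$ again, we get $\mathbf E|XQXv|^2\le\lambda/2$.

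Put $\xi_6=XQX\xi_5/\sqrt\lambda$. Each $u\cdot\xi_i$ is a Gaussian polynomial of degree at most 5 and $L_2$ norm at most $|u|$. Averaging first over $\xi_5$ and then over $\xi_1,\dots,\xi_4$ gives
$$\mathbf E\prod_{i=1}^6u\cdot\xi_i=P(u)/\sqrt\lambda.$$
Take independent uniform signs $\sigma_1,\dots,\sigma_6$, and let $\sigma=\prod_i\sigma_i$ and $\xi=\sum_i\sigma_i\xi_i$. The average of $\sigma(u\cdot\xi)^6$ over the signs is $6!\prod_iu\cdot\xi_i$. Together with Fact 1, this gives (c). ∎

Fix the constant $b=10^4$, and let $S=\{y\in\mathcal Y:1/b\le|y|\le b\}$. Then $|S|\le8b^2M$. Apply the lemma to the unit vectors $\hat y=y/|y|$, $y\in S$, with $\lambda=32b^6M/D$. We keep the resulting $X,P,\sigma,\xi$ through section 7. In particular,
$$\operatorname{tr}(I-X)\le D/(2b^4).\tag{3}$$

## 5. Step 2: Expressing the target as a signed average.

Let $\omega=\omega(y)=(1+|y|^2)^{-1/2}$ and $B=4(2b)^7$. Our target function is
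$$F_0(y)=1-\omega-B\omega^7P(y).$$
For $y\in S$, both $\omega$ and $\omega|y|$ are at least $1/(2b)$. So Lemma 4.1(b) gives
$$F_0(y)\le0\quad\text{if }y\in S\text{ and }\hat y\cdot X\hat y\ge1/2.\tag{4}$$

For all $y\neq0$ we have $\omega^7P(y)\le G(y)P(\hat y)$. By spherical symmetry, the mean of this quantity under $Y$ is at most $60\theta|S|/D^3$. This is $o(\theta)$, because $M\le Dn/\Lambda^{60}$ and $n\le4D^2$. Also $1-\omega>0.29$ when $|y|\ge1$. Hence
$$\mathbf EF_0(Y)\ge0.029\,\theta-o(\theta).\tag{5}$$

Let $g$ be a standard Gaussian vector, and let $\tau>0$ satisfy $\Pr(\tau>x)=e^{-x^2/2}$. Take them independent of each other and of everything else. For $0\le\gamma\le1$ put
$$\zeta=g+\sqrt\gamma\,\xi/\Lambda^3,\qquad z(\gamma)=\zeta/\tau.$$
Let $J=\lceil\Lambda\rceil$ and $q=2J+2$. For large $n$, Lemma 4.1(c) gives $\|u\cdot\xi/\Lambda^3\|_q\le|u|$. Consequently
$$\mathbf E(y\cdot\zeta)^2\le2|y|^2,\qquad\|y\cdot\zeta\|_q\le\Lambda|y|,\qquad\mathbf E\chi_{z(\gamma)}(y)\le G(y).\tag{6}$$
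The last bound uses $\Pr(\tau<x)\le x^2/2$.

**LEMMA 5.1.** *There are a number $W$ with $\Lambda\le W=O(\Lambda^{24}\sqrt{M/D})$ and a random pair $(s,z)$, where $s=\pm1$ and the law of $z$ is a mixture of the laws of the $z(\gamma)$, such that $F(y)=W\,\mathbf E\,s\chi_z(y)$ satisfies*
$$|F(y)-F_0(y)|\le G(y)/n\quad\text{for all }y.$$

Note that the bound on $M$ then gives $W=O(\sqrt n/\Lambda^6)$.

*Proof.* Put $u=\omega y$ and $x=(u\cdot\xi)^2/(2\Lambda^6)$. Integrating over $\tau$ and then over $g$ gives
$$\mathbf E[\chi_{z(\gamma)}(y)\mid\sigma,\xi]=1-\mathbf E_g\,e^{-(y\cdot\zeta)^2/2}=1-\omega e^{-\gamma x}.\tag{7}$$

By Fact 2, the functional $f\mapsto f'''(0)$ has norm at most $8J^6$ on polynomials of degree at most $J$, with the maximum norm on $[0,1]$. By the Hahn–Banach theorem it is represented by a signed measure $\nu$ on $[0,1]$ with $\|\nu\|\le8J^6$. Testing on $1$ and $\gamma^3$ shows that $\int d\nu=0$ and $\|\nu\|\ge6$.

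For $\gamma\in[0,1]$, the function $e^{-\gamma x}$ is within $x^{J+1}/(J+1)!$ of its Taylor polynomial of degree $J$. So the integral of (7) against $\nu$ is within $\|\nu\|x^{J+1}/(J+1)!$ of $\omega x^3$. Furthermore,
$$\mathbf E\,\sigma\omega x^3=\frac{90\,\omega^7P(y)}{\Lambda^{18}\sqrt\lambda},\qquad\mathbf Ex^{J+1}\le|u|^q\le G(y).$$

Set $\beta=B\Lambda^{18}\sqrt\lambda/90$ and $W=1+\beta\|\nu\|$, so that $W$ has the stated size. Define
$$F(y)=\mathbf E\chi_{z(0)}(y)-\beta\int\mathbf E\big[\sigma\chi_{z(\gamma)}(y)\big]\,d\nu(\gamma).$$
This is a signed mixture of total mass $W$, so it has the required form. Its first term is $1-\omega$. Thus $|F-F_0|\le WG/(J+1)!\le G/n$, since $(J+1)!$ grows faster than any power of $n$. ∎

## 6. Step 3: Sampling the terms.

Let $T=\lfloor n/7\rfloor$, $\rho=1/(\sqrt n\Lambda^2)$, and $\mathcal Y'=\{y\in\mathcal Y:|y|\ge\rho\}$. Then $|\mathcal Y'|\le8M/\rho^2\le n^3$.

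**LEMMA 6.1.** *There is a function $R_1=(W/T)\sum_{j=1}^Ts_j\chi_{z_j}$, with $s_j=\pm1$ and all $z_j$ clean, such that*

(a) *$R_1=0$ on $\mathcal Y\setminus\mathcal Y'$;*

(b) *$R_1\le F_0+\Lambda^{-2}\sqrt G$ on $\mathcal Y'$;*

(c) *$\mathbf ER_1(Y)\ge\theta/40$.*

*Proof.* Take $T$ independent copies of $(s,z)$, and write $z_j=\zeta_j/\tau_j$. With probability at least $0.99$, all $\tau_j$ are at least $1/(10\sqrt n)$. We show that, for each assertion, the probability that this event holds and the assertion fails is $o(1)$.

*Cleanness.* By (6), $\Pr(|\zeta_j|>n^{3/2}/10)=O(n^{-2})$. The variable $\ln\tau$ has bounded density, so (2) holds. A union bound over $j$ finishes this part.

*Assertion* (a). If $|y|<\rho$, the $q$th moment bound in (6) gives
$$\Pr\Big(|y\cdot\zeta_j|>\frac1{10\sqrt n}\Big)\le\Big(\frac{10|y|}{\Lambda\rho}\Big)^q\le\Big(\frac{10}\Lambda\Big)^q\frac{G(y)}{\rho^2}.$$
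The sum over $j$ and over $y\in\mathcal Y\setminus\mathcal Y'$ is at most $n^4(10/\Lambda)^q=o(1)$.

*Assertion* (b). Each variable $Ws_j\chi_{z_j}(y)$ is bounded by $W$ in absolute value and has second moment at most $W^2G(y)$. By Bernstein's inequality, with probability $1-o(1)$ every $y\in\mathcal Y'$ satisfies
$$R_1(y)-F(y)\le CW\big(\sqrt{G(y)\Lambda/n}+\Lambda/n\big).$$
Since $\sqrt{G(y)}\ge\rho$, the right side is $O(W\Lambda^3/\sqrt n)\sqrt{G(y)}=O(\Lambda^{-3})\sqrt{G(y)}$. Now apply Lemma 5.1.

*Assertion* (c). For each $y$, the expectation of $|R_1(y)-F(y)|$ over the sample is at most $W\min\{\sqrt{G(y)/T},2G(y)\}$. Writing $G=G(Y)$, we get from (1) that
$$\mathbf E[G;\ G\le1/T]\le4\theta/\sqrt T,\qquad\mathbf E[\sqrt G;\ G>1/T]\le2\theta(1+\ln\sqrt T).$$
So $|\mathbf E_YR_1(Y)-\mathbf E_YF(Y)|$ has expectation $O(W\theta\Lambda/\sqrt n)=o(\theta)$. Markov's inequality, Lemma 5.1, and (5) complete the proof. ∎

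## 7. Step 4: Removing the remaining positive values.

**LEMMA 7.1.** *Let $A\succeq0$ have trace at most $n^3$. There is a function $K_A=(4/\ell)\sum_{i=1}^\ell\chi_{z_i}$, with $\ell=O(\Lambda)$ and all $z_i$ clean, such that $K_A(y)\ge1$ for every $y\in\mathcal Y'$ with $y\cdot Ay\ge1$, and*
$$\mathbf EK_A(Y)\le16\,\theta\sqrt{\operatorname{tr}A/D}.$$

*Proof.* Take $\ell=\lceil C\Lambda\rceil$ independent centered Gaussian vectors of covariance $A$. They satisfy (2), and $\Pr(|z_i|>n^2)\le1/n$. So all are clean with probability $1-o(1)$.

If $y\cdot Ay\ge1$, then $\chi_{z_i}(y)=1$ with probability greater than $0.31$. For large $C$, Hoeffding's inequality gives $K_A(y)\ge1$ for all such $y\in\mathcal Y'$ with probability $1-o(1)$.

Finally, conditioning on the direction $\hat Y$ of $Y$ and using (1),
$$\mathbf E\chi_z(Y)\le2\theta\,\mathbf E|\hat Y\cdot z|\le2\theta|z|/\sqrt D.$$
Thus $\mathbf E_YK_A(Y)$ has expectation at most $8\theta\sqrt{\operatorname{tr}A/D}$. It is at most twice this bound with probability at least $1/2$. ∎

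*Proof of Theorem 3.1.* Let $A_*=2b^2(I-X)+I/b^2$. By (3), its trace is at most $2D/b^2$. For $0\le j\le\lceil\log_2(1/\rho)\rceil$ let
$$c_j=2^{1-j}\Lambda^{-2}+\begin{cases}2\cdot4^{-j}&\text{if }2^j>b,\\0&\text{otherwise,}\end{cases}\qquad\text{and put}\qquad K=K_{A_*}+\sum_jc_jK_{4^jI}.$$

We claim that $R_1\le K$ on $\mathcal Y$. Outside $\mathcal Y'$ this follows from Lemma 6.1(a). For $y\in\mathcal Y'$, let $j\ge0$ be least with $|y|\ge2^{-j}$. Then $K_{4^jI}(y)\ge1$ and $\sqrt{G(y)}\le2^{1-j}$. So the first part of $c_j$ pays for the error term in Lemma 6.1(b). It remains to pay for $F_0(y)$, and there are three cases.

*Case 1* ($|y|<1/b$). Here $2^j>b$ and $F_0(y)\le1-\omega\le|y|^2/2\le2\cdot4^{-j}$. The second part of $c_j$ suffices.

*Case 2* ($|y|>b$, or $y\in S$ and $\hat y\cdot X\hat y<1/2$). Here $y\cdot A_*y\ge1$, so $K_{A_*}(y)\ge1\ge F_0(y)$.

*Case 3* ($y\in S$ and $\hat y\cdot X\hat y\ge1/2$). Here $F_0(y)\le0$ by (4).

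This proves the claim. By Lemma 7.1,
$$\mathbf EK(Y)\le23\theta/b+64\theta/b+O(\theta/\Lambda)\le0.009\,\theta.$$

Each term $\chi_z$ of $K$ has coefficient $\Omega(\Lambda^{-5}/\sqrt n)$, whereas $W/T=O(\Lambda^{-6}/\sqrt n)$. Round each coefficient up to a multiple of $W/T$. This gives a function $K'$ with $K\le K'\le(1+o(1))K$, whose coefficients sum to $O(1)$.

Put $R=(T/W)(R_1-K')$. Counted with repetitions, it has $T+O(T/W)\le n/6$ terms $\pm\chi_z$, all with clean $z$. It is nonpositive on $\mathcal Y$, and $\mathbf ER(Y)\ge T\theta/(100W)$. The bound on $W$ in Lemma 5.1 gives (b). ∎

## 8. Optimal solutions of the relaxation.

We prove Theorem 2.2 by replacing each edge of the matching by a copy of $K_6$. The relaxation of $K_6$ has objective
$$\sum_{i<j}\frac{1-v_i\cdot v_j}2=9-\frac14\Big|\sum_iv_i\Big|^2.$$
Any six unit vectors with sum zero are therefore optimal.

**The gadget.** For orthonormal $a',v$, consider the triple of unit vectors
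$$U(v)=\{a',\ (-a'+\sqrt3v)/2,\ (-a'-\sqrt3v)/2\},$$
whose sum is zero. If their products with $h$ are nonzero, the signs of these products add up to $\operatorname{sgn}(h\cdot a')$ when $\sqrt3|h\cdot v|>|h\cdot a'|$, and to $-\operatorname{sgn}(h\cdot a')$ otherwise.

Let $a,a'$ be orthonormal, let $z$ be orthogonal to both, and let $\eta>0$. Put $\kappa=\sqrt{1+\eta^2|z|^2}$ and $v_\pm=(a\pm\eta z)/\kappa$. Let $\psi_z(h)$ indicate that exactly one of $v_+,v_-$ satisfies $\sqrt3|h\cdot v|>|h\cdot a'|$. Barring zero products, $h$ cuts $8+\psi_z(h)$ edges of the clique on $U(v_+),U(v_-)$. It cuts $9-\psi_z(h)$ edges of the clique on $U(v_+),-U(v_-)$.

**Choosing the axes.** Take the members of $H$ to be unit vectors, and pad $H$ to size $N=\max\{|H|,n^{18}\}$. Put $D=d-2$, $M=Dn/\Lambda^{60}$, $\theta=M/N\le n^{-16}$, and $\eta=\theta/\sqrt D$. Let $h_\perp$ be the component of $h$ orthogonal to $a$ and $a'$, and write
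$$t=|h\cdot a|,\qquad t'=|h\cdot a'|,\qquad\Delta=t-t'/\sqrt3,\qquad Y(h)=\eta\,h_\perp/\Delta.$$
For Gaussian $h$, the vector $Y(h)$ is spherically symmetric. Conditioning on $t'$ shows that $\Pr(|\Delta|\le x)$ is at most $1.6x$, and at least $0.3x$ when $x\le1/2$. So (1) follows as in section 3.1.

Call $h$ *exceptional* if $|\Delta|<\eta^2n^{13}|h|$ or $\max\{t,t'\}\le4\eta n^2|h|$. Two coordinates of a uniform unit vector have joint density at most $d$. Hence the exceptional directions have measure $O(\theta^2n^{13})$. For random orthonormal $a,a'$, the expected number of exceptional members of $H$ is $O(M\theta n^{13})=o(1)$.

We can therefore fix $a,a'$ so that no member of $H$ is exceptional or orthogonal to $a'$, and $\sum_{h\in H}G(Y(h))\le8M$. Apply Theorem 3.1 to $Y(H)$. For each term $s_j\chi_{z_j}$, take the clique whose cut is a constant plus $s_j\psi_{z_j}$. This uses $6k\le n$ vertices.

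**Comparing $\psi_z$ with $\chi_z$.** Let $z$ be clean, let $h$ be nonexceptional, and put $x=\eta|h_\perp\cdot z|\le\eta n^2|h|$. Note that $\chi_z(Y(h))=1$ exactly when $|\Delta|<x$.

If $x>t$, then $t'>4\eta n^2|h|$. Hence $t'/\sqrt3>t+x$, and both indicators vanish.

If $x\le t$, then, apart from ties, $\psi_z(h)=1$ exactly when $|t-\kappa t'/\sqrt3|<x$. Since $\kappa-1\le\eta^2n^4$, a disagreement or a tie requires
$$\big|x-|\Delta|\big|\le\eta^2n^4t'.\tag{8}$$

For $h\in H$, cleanness makes the left side of (8) at least $n^{-8}|\Delta|\ge\eta^2n^5$. So on $H$ the indicators agree, and no product with a vertex vector is zero.

For Gaussian $h$, conditioning on $t'$ and $h_\perp$ shows that (8) has probability $O(\eta^2n^4)$. Thus the means of $\sum_js_j\psi_{z_j}(h)$ and $R(Y(h))$ differ by $O(\theta^2n^{14})=o(\theta)$. This is negligible beside the bound $\mathbf ER(Y)\ge c\theta\sqrt n\Lambda^6$ of Theorem 3.1(b).

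The graph has $15k=O(n)$ edges, so $\epsilon\ge c\,d\sqrt n/(N\Lambda^{54})$. As $\epsilon\le n^{-18}$, this forces $N>n^{18}$ for large $n$. Hence $N=|H|$, and Theorem 2.2 follows. ∎

## 9. The upper bound.

The normals that separate two given vectors form the symmetric difference of two halfspaces. These sets have VC dimension $O(d)$. For a family of VC dimension $V$, a random sample of size $O(V/\epsilon^2)$ estimates all measures within $\epsilon$ with probability at least $1/2$ [14]. The average cut of such a sample is at least $\mathcal E-\epsilon$, so $N(n,d,\epsilon)=O(d/\epsilon^2)$. The rest of Theorem 2.1 follows from Theorem 2.3, because $n\le d\sqrt n$ when $n\le d^2$.

*Proof of Theorem 2.3.* Let $H$ consist of $N$ independent Gaussian tuples. Put $L=\ln(8nrN)$ and $\delta_0=\sqrt L/n$. A *scale* is a number $\delta=2^i\delta_0\le1$ with $i\ge0$ an integer. For each scale let $T_\delta=\lceil2\delta^{-2}\ln(8N)\rceil$.

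Let $\mathcal F$ be the family of all sets $\{h:\mathrm{cut}(h)>x\}$, over all instances and all real $x$. Let $\mathcal F_\delta$ be the subfamily arising from unweighted multigraphs with $T_\delta$ edges.

Fix $2N$ tuples. The colors they give a vertex $v$ are determined by at most $2Nr^2$ linear inequalities in $v$. So there are at most $(2Nr^2+1)^d$ possibilities per vertex. Once all colors are fixed, $\mathrm{cut}(h)-x$ is linear in at most $n^2$ parameters. Hence $\mathcal F$ induces $\exp(O(n^2L))$ subsets of the tuples.

For $\mathcal F_\delta$ there are at most $n^{2T_\delta}$ multigraphs, each with at most $\min\{n,2T_\delta\}$ relevant vertices and $T_\delta+2$ distinct thresholds. So $\mathcal F_\delta$ induces $\exp(O(V_\delta L))$ subsets, where
$$V_\delta=T_\delta+d\min\{n,T_\delta\}.$$

There are at most $1+\log_2n$ scales. By Fact 3, we can fix $H$ so that it meets every member of $\mathcal F$ of measure greater than $Cn^2L/N$, and every member of each $\mathcal F_\delta$ of measure greater than $CV_\delta L/N$.

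Now take any instance, and let $\mu=\max_H\mathrm{cut}$. The set $\{\mathrm{cut}>\mu\}$ misses $H$, so its measure is $O(n^2L/N)$.

Given a scale $\delta$, sample $T_\delta$ edges independently according to their weights. Let $f$ be the cut function of the resulting multigraph. For each $h$, Hoeffding's inequality gives $\Pr(|f(h)-\mathrm{cut}(h)|>\delta/2)\le1/(4N)$. So some outcome $f$ is within $\delta/2$ of $\mathrm{cut}$ on all of $H$ and also outside a set of measure $1/N$. The set $\{f>\mu+\delta/2\}$ belongs to $\mathcal F_\delta$ and misses $H$. Therefore
$$\Pr(\mathrm{cut}>\mu+\delta)\le CV_\delta L/N+1/N.$$

Integrating the tail gives
$$\mathcal E-\mu\ \le\ \delta_0\Pr(\mathrm{cut}>\mu)+\sum_\delta\delta\Pr(\mathrm{cut}>\mu+\delta)\ =\ O\Big(\frac LN\Big)\Big(\delta_0n^2+\sum_\delta\delta V_\delta\Big).$$
Here $\delta_0n^2=n\sqrt L$ and $\sum_\delta\delta T_\delta=O(L/\delta_0)=O(n\sqrt L)$. Splitting the sum at $\delta=\sqrt{L/n}$ gives $\sum_\delta\delta\min\{n,T_\delta\}=O(\sqrt{nL})$. Thus
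$$\mathcal E-\mu=O\big((d\sqrt n+n)L^{3/2}/N\big),$$
which is at most $\epsilon$ for the stated $N$. ∎

## 10. Conclusions.

In the setting of Mahajan and Ramesh, with an inverse polynomial loss $\epsilon\le n^{-1/2}$, a fixed list can replace the random hyperplane at a size of $n^{3/2}/\epsilon$, and at no smaller size, up to logarithmic factors. Both proofs locate the difficulty at deviations of about $n^{-1/2}$ in the value of the cut. This is the scale at which a sample of edges first uses all $n$ vertices.

Our list is random, and an explicit list of comparable size remains to be found. We also leave open whether Theorem 2.3 is tight for three or more centers, and how much shorter a list can be if only the ratio .878 is required.
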